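# A short proof that logic programs can learn any finite memory-less dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning from interpretation transition (LFIT) turns the observed transitions of a system into a logic program. Ribeiro, Folschette, Magnin and Inoue proved that, over finitely many variables with finite domains, their algorithms GULA and Synchronizer compute optimal rules and constraints which reproduce any given set of transitions exactly. In this paper, we give a short, self-contained proof of this theorem for the unmodified algorithms. The optimal rules and constraints are first written in closed form. The learning step then follows from one equivalence, obtained by splitting a rule body into the atoms inside and outside the current example. We also reprove their results on learning under a known semantics. One minimization argument covers the synchronous, asynchronous and general cases, with the asynchronous semantics read as in their proof.

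**Keywords** inductive logic programming · dynamic systems · dynamical semantics · minimal hitting sets

## 1 Introduction

A discrete model of interacting components, such as a gene network, specifies which values each component may take next. Its semantics specifies how these local possibilities combine into a transition: all at once, one at a time, or in some other way. Observations rarely come with this second piece of information, so a learning method should not have to assume it.

The LFIT framework [5] was first developed for synchronous deterministic systems. Later work addressed minimal rules [13] and other update schemes [12]. Ribeiro, Folschette, Magnin and Inoue [10] removed the assumption on the semantics altogether. Their main theorem [10, Theorems 8 and 9] concerns an arbitrary set $T$ of transitions over finitely many finite-domain variables. It says that the **Synchronizer** algorithm returns the optimal program of $T$ together with its useful optimal constraints, and that this output generates exactly $T$. Most of the work lies in the correctness of the subroutine **GULA** [10, Theorem 6]. Its proof follows consistency, realization, completeness and domination through every revision of the program.

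In this paper, we prove these theorems without a theory of program revision. We use two facts about sets of atoms. The first is that a state is contained in no other state. It gives the optimal rules, the optimal constraints and their behavior, before any algorithm is considered. The second is that, for the bodies that matter in a learning step, minimality separates into two independent conditions. These conditions are exactly the specialization step of GULA. We use no result from [10] or from elsewhere. The complexity estimates of [10] are separate results and are not treated.

Section 2 sets up programs and gives the closed forms. Section 3 deals with a known semantics and is not needed for the main theorem. Section 4 treats GULA, and Section 5 states the main theorem. Section 6 compares the proof with earlier ones, Section 7 gives credits, and Section 8 concludes. The proofs are in the appendices. All references to numbered statements of [10] are to version 2 of that preprint.

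## 2 Logical Modeling of Dynamic Systems

This section restates the definitions of [10] in set notation. Constraints are introduced together with rules, so that one proof serves both.

### 2.1 Bodies and states

There are finitely many variables, each with a finite nonempty domain. An *atom* $\mathrm v^{val}$ is a variable together with a value from its domain. For a set $X$ of variables, $\mathcal A_X$ is the set of their atoms. For a set $D$ of atoms, $\mathrm{var}(D)$ is the set of their variables.

A *body* on $X$ is a subset of $\mathcal A_X$ with at most one atom per variable. A *state* on $X$ has exactly one atom per variable, and $\mathcal S^X$ is the set of states.

**Definition 1 (Border)** For $N\subseteq\mathcal S^X$, let $U(N)$ be the set of bodies on $X$ contained in no member of $N$. The *border* $G(N)$ is the set of inclusion-minimal members of $U(N)$.

**Lemma 1 (Border membership)** *A body belongs to $U(N)$ if and only if it contains a member of $G(N)$. In particular, a state $s$ contains a member of $G(N)$ if and only if $s\notin N$.*

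### 2.2 Optimal programs and constraints

Fix disjoint sets $\mathcal F$ of *feature* variables and $\mathcal T$ of *target* variables. A *transition* is a pair $(s,s')\in\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$. For a set $T$ of transitions, put
$$T(s)=\{s'\mid (s,s')\in T\},\qquad \mathrm{first}(T)=\{s\mid T(s)\neq\emptyset\}.$$
Thus $\bigcup T(s)$ is the set of atoms that occur in some successor of $s$.

A *rule* $a\leftarrow b$ has a head $a\in\mathcal A_{\mathcal T}$ and a body $b$ on $\mathcal F$. A *program* $P$ is a set of rules, and its *conclusions* in a state $s$ are
$$\mathsf{Ccl}(s,P)=\{a\mid (a\leftarrow b)\in P\text{ for some } b\subseteq s\}.$$
A *constraint* $\varepsilon^1\leftarrow b$ has a body $b$ on $\mathcal F\cup\mathcal T$, where $\varepsilon$ is a fresh Boolean variable. It *matches* $(s,s')$ if $b\subseteq s\cup s'$. For rules and constraints alike, $a\leftarrow b$ *dominates* $a\leftarrow b'$ if $b\subseteq b'$.

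**Definition 2 (Consistency)** A rule $a\leftarrow b$ is *consistent* with $T$ if $a\in\bigcup T(s)$ for every $s\in\mathrm{first}(T)$ containing $b$. A constraint is *consistent* with $T$ if it matches no transition of $T$.

**Definition 3 (Suitability and optimality)** A program $P$ is *suitable* for $T$ if:

- (a) all its rules are consistent with $T$;
- (b) every rule consistent with $T$ is dominated by one of its rules;
- (c) it *realizes* $T$, meaning $s'\subseteq\mathsf{Ccl}(s,P)$ for all $(s,s')\in T$, and it is *complete*, meaning $\mathrm{var}(\mathsf{Ccl}(s,P))=\mathcal T$ for all $s\in\mathcal S^{\mathcal F}$.

A set of constraints is *suitable* for $T$ if it satisfies (a) and (b) with constraints in place of rules, and:

- (c′) every transition outside $T$ is matched by one of its members.

A suitable set of either kind is *optimal* if none of its members is strictly dominated by a member of a suitable set.

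The *negative examples* of a head $a\in\mathcal A_{\mathcal T}$ and of the head $\varepsilon^1$ are
$$N_a=\{s\in\mathrm{first}(T)\mid a\notin\textstyle\bigcup T(s)\},\qquad N_{\varepsilon^1}=\{s\cup s'\mid (s,s')\in T\}.$$

**Proposition 1 (Closed forms)** *Every set $T$ of transitions has exactly one optimal program and exactly one optimal set of constraints, namely*
$$P_{\mathcal O}(T)=\{a\leftarrow b\mid a\in\mathcal A_{\mathcal T},\ b\in G(N_a)\},\qquad C_{\mathcal O}(T)=\{\varepsilon^1\leftarrow b\mid b\in G(N_{\varepsilon^1})\}.$$
*Moreover,*
$$\mathsf{Ccl}(s,P_{\mathcal O}(T))=\textstyle\bigcup T(s)\quad\text{for all } s\in\mathrm{first}(T),\tag{1}$$
$$\text{some member of } C_{\mathcal O}(T)\text{ matches }(s,s')\iff (s,s')\notin T.\tag{2}$$

## 3 Dynamical Semantics

This section concerns the case where the semantics is known and no constraints are used.

**Definition 4 (Dynamical semantics)** A *dynamical semantics* $DS$ assigns to each program $P$ a set of transitions $DS(P)$ with $\mathrm{first}(DS(P))=\mathcal S^{\mathcal F}$.

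The "if" direction of the next theorem is [10, Theorem 2]. As in the proof given there, one function $\mathsf{pick}$ serves all programs.

**Theorem 1 (Pseudo-idempotent semantics)** *Let $DS$ be a dynamical semantics with $DS(P)(s)=\mathsf{pick}(s,\mathsf{Ccl}(s,P))$ for all $P$ and $s$. Then $DS(P_{\mathcal O}(DS(P)))=DS(P)$ holds for every program $P$ if and only if*
$$\mathsf{pick}\big(s,\textstyle\bigcup\mathsf{pick}(s,D)\big)=\mathsf{pick}(s,D)\quad\text{for all } s\in\mathcal S^{\mathcal F},\ D\subseteq\mathcal A_{\mathcal T}.\tag{3}$$

### 3.1 Synchronous, asynchronous and general semantics

The *regular* targets $\overline{\mathcal T}\subseteq\mathcal T$ are next-step copies of distinct feature variables. Let $\sigma(s)\in\mathcal S^{\overline{\mathcal T}}$ give each of them the value that its feature variable has in $s$.

A *default function* assigns to each $s\in\mathcal S^{\mathcal F}$ and $W\subseteq\mathcal T$ a set $d(s,W)\subseteq\mathcal A_{\mathcal T}$, with $W\subseteq\mathrm{var}(d(s,W))$ and $d(s,\emptyset)\subseteq d(s,W)$. The *pool* of $D\subseteq\mathcal A_{\mathcal T}$ is
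$$\Pi(s,D)=D\cup d(s,\mathcal T\setminus\mathrm{var}(D)).$$
It contains $d(s,\emptyset)$ and at least one atom of every target variable.

**Definition 5 (The three semantics)** Fix a default function $d$ and write $\Pi=\Pi(s,\mathsf{Ccl}(s,P))$.

- In the *synchronous* semantics, the successors of $s$ are all target states $s'\subseteq\Pi$.
- The *general* semantics is the same, with the requirement that $\sigma(s)\subseteq d(s,\emptyset)$ for all $s$.
- The *asynchronous* semantics has this requirement too. The successors of $s$ are the target states $s'\subseteq\Pi$ for which $|\sigma(s)\setminus s'|=1$ or $\Pi\cap\mathcal A_{\overline{\mathcal T}}=\sigma(s)$.

**Theorem 2 (Correctness under the three semantics; [10, Theorem 3])** *Each semantics $DS$ of Definition 5 satisfies $DS(P_{\mathcal O}(DS(P)))=DS(P)$ for every program $P$.*

*Remark 1* The test $\Pi\cap\mathcal A_{\overline{\mathcal T}}=\sigma(s)$ is the one used in the prose and in the proof of [10]. The displayed formula of [10, Definition 15] instead evaluates $d$ at $\overline{\mathcal T}\setminus\mathrm{var}(\mathsf{Ccl}(s,P))$ in this test. We treat that as a misprint, since it would make the statement false.

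To see this, take a Boolean regular target $x$ and a non-regular target $z$. Let $d(s,W)$ be $\mathcal A_{\mathcal T}$ if $z\in W$, and $\sigma(s)$ otherwise. Under the displayed formula, the empty program generates all transitions, while their optimal program generates only those that change $x$.

## 4 GULA

By Proposition 1, learning the optimal program amounts to computing borders. GULA does so by adding one negative example at a time.

### 4.1 Learning operations

**Definition 6 (Least specialization)** Let $g$ be a body contained in a state $s$. Its *least specializations* by $s$ are the bodies obtained by adding to $g$ one atom that is not in $s$ and whose variable does not occur in $g$. Equivalently, they are the bodies $b$ with $b\cap s=g$ and $|b\setminus s|=1$.

The following lemma is the core of the argument.

**Lemma 2 (Splitting)** *Let $N\subseteq\mathcal S^X$, $s\in\mathcal S^X$ and $K=\{g\in G(N)\mid g\not\subseteq s\}$. Then $G(N\cup\{s\})$ consists of $K$ together with the bodies $b$ that contain no member of $K$ and satisfy*
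$$b\cap s\in G(N)\qquad\text{and}\qquad|b\setminus s|=1.$$

*Example 1* Let $x$ have domain $\{0,1\}$ and $y$ have domain $\{0,1,2\}$. For $N=\{\{x^0,y^0\}\}$, the border consists of $\{x^1\}$, $\{y^1\}$ and $\{y^2\}$. Take $s=\{x^1,y^1\}$, so that $K=\{\{y^2\}\}$. The displayed conditions hold for $\{x^1,y^0\}$, $\{x^0,y^1\}$ and $\{x^1,y^2\}$. The last of these contains $\{y^2\}$, so the new border consists of $\{y^2\}$ and the first two.

### 4.2 Algorithm

Algorithm 1 is the algorithm of [10], with all its domination tests, written in terms of bodies. Negative examples are taken among the observed states, as in the detailed pseudocode [10, Algorithm 3].

**Algorithm 1 GULA**

**Input:** transitions $T\subseteq\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$ and heads $H\subseteq\mathcal A_{\mathcal T}$.

For each $a\in H$:

- Set $B:=\{\emptyset\}$.
- For each $s\in N_a$, in any order:
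  - Set $K:=\{g\in B\mid g\not\subseteq s\}$ and $L:=\emptyset$.
  - For each $g\in B\setminus K$:
    1. Let $Q$ be the set of least specializations of $g$ by $s$ that contain no member of $K$.
    2. Delete from $Q$ the bodies containing a member of $L$. Then delete from $L$ the bodies containing a member of $Q$.
    3. Set $L:=L\cup Q$.
  - Set $B:=K\cup L$.
- **Output** $a\leftarrow b$ for each $b\in B$.

**Theorem 3 (GULA correctness; [10, Theorem 6])** *For all $T$ and $H$, GULA terminates and outputs exactly the rules of $P_{\mathcal O}(T)$ with head in $H$. For $H=\mathcal A_{\mathcal T}$, it outputs $P_{\mathcal O}(T)$.*

## 5 Learning From Any Dynamical Semantics

By (1), the optimal rules record which atoms can follow an observed state. Constraints record which of these atoms can occur together.

### 5.1 Constraints

**Definition 7 (Synchronous constrained semantics)** For a program $P$ and a set $C$ of constraints, $\mathcal T_{syn\text{-}c}(P\cup C)$ is the set of transitions $(s,s')$ such that $s'\subseteq\mathsf{Ccl}(s,P)$ and no member of $C$ matches $(s,s')$.

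**Definition 8 (Useful constraints)** A constraint $\varepsilon^1\leftarrow c$ is *useful* for $P$ if every target atom $a\in c$ is the head of a rule $a\leftarrow b$ of $P$ such that $b$ and $c$ agree on their common variables. Let $C'_{\mathcal O}(T)$ be the set of members of $C_{\mathcal O}(T)$ that are useful for $P_{\mathcal O}(T)$.

### 5.2 Algorithm

**Algorithm 2 Synchronizer**

**Input:** transitions $T\subseteq\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$.

- Let $P$ be the output of GULA on $T$, with $H=\mathcal A_{\mathcal T}$.
- Let $C$ be the output of GULA on $\{(s\cup s',\{\varepsilon^0\})\mid(s,s')\in T\}$, with features $\mathcal F\cup\mathcal T$, target $\varepsilon$ and $H=\{\varepsilon^1\}$.
- **Output** $P$ and the members of $C$ that are useful for $P$.

**Theorem 4 (Main theorem; [10, Theorems 8 and 9])** *Let $\mathcal F$ and $\mathcal T$ be disjoint finite sets of variables with finite nonempty domains. For every $T\subseteq\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$, the Synchronizer terminates with output $P_{\mathcal O}(T)\cup C'_{\mathcal O}(T)$, and*
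$$\mathcal T_{syn\text{-}c}\big(P_{\mathcal O}(T)\cup C'_{\mathcal O}(T)\big)=T.$$

The set $T$ may be empty or non-deterministic, and some states may have no successor.

## 6 Comparison of Proofs

Table 1 shows what replaces each part of the original argument. The main saving is that suitability is checked once, on the closed forms. The only induction is on a set of negative examples, and it does not involve realization or completeness.

| Task | In [10] | Here |
|---|---|---|
| Optimal rules and constraints | Separate treatments, with existence obtained through the algorithms | One closed form for both |
| One learning step | The five parts of Theorem 4, then Theorem 5, Proposition 3 and an analysis of pruning | Equivalence (4) in Appendix C |
| Second call to GULA | Consistency, completeness, domination and minimality transferred from rules to constraints | Identification of the negative examples |
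| Three known semantics | Two arguments, the asynchronous one in three cases | One minimization argument |

Table 1: The two proofs, step by step.

One could also shorten [10] by adapting proofs about minimal hitting sets. Berge's recurrence [1; 4, Section 4.1.1] extends the current sets and then minimizes the whole family. To reach GULA from it, one must still remove the sets that give a variable two values, and show that GULA's partial tests achieve the full minimization. The critical-edge argument in [7, Section 3] shows what form a new minimal set must have, which leaves the sufficiency of the domination test as a second step.

Equivalence (4) gives necessity and sufficiency together, directly on multi-valued bodies. The gain over these classical arguments is smaller than the gain over [10], and they address only the learning step.

## 7 Related Work

### 7.1 Modeling dynamics

The formalism, the two algorithms and the theorems reproved here are due to Ribeiro, Folschette, Magnin and Inoue [10], building on [5, 12]. Their paper later appeared as [11], with whose text no comparison is made here.

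Identity (1) occurs inside their proof of Theorem 2, and our Theorem 1 is deduced from it in the same way. The argument that discarding non-useful constraints is harmless is also theirs, written here in direct form. Our proof of Theorem 2 uses the fact that removing rejected options does not change the best ones. This is familiar in choice theory as independence of irrelevant alternatives [2, 8].

### 7.2 Learning dynamics

The border $G(N)$ is the general boundary of Mitchell's version space [6] for the negative examples $N$. It is also the set of prime implicants of the complement of $N$. Computing prime implicants by multiplying out clauses goes back to Nelson [9], and their use in LFIT goes back to Ribeiro and Inoue [13].

A body lies in $U(N)$ exactly when it meets the complement of every member of $N$. GULA is therefore a multi-valued form of Berge's algorithm [1]. The closest earlier result to Lemma 2 is the update rule of Dong and Li [3], as presented by Murakami and Uno [7], who also note that each new set has a unique parent. We do not claim this rule as new. The contribution here is its derivation by splitting and the resulting short route to Theorem 4.

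## 8 Conclusions

For finite multi-valued systems, the correctness of GULA and of the Synchronizer follows from two properties of borders: which states they cover, and how they change when one state is added. The proof also shows that step 2 of GULA never deletes anything. That step can be omitted without changing the output.

## A Appendix: proofs of Section 2

*Proof of Lemma 1 (Border membership).* The family $U(N)$ is finite and closed under passing to larger bodies, which gives the first claim. A state is contained in no state but itself, so $s\in U(N)$ if and only if $s\notin N$. □

*Proof of Proposition 1 (Closed forms).* Let $M$ be either of the two displayed sets.

For the program, Lemma 1 says that $a\in\mathsf{Ccl}(s,M)$ if and only if $s\notin N_a$. So $\mathsf{Ccl}(s,M)$ equals $\bigcup T(s)$ for $s\in\mathrm{first}(T)$, and equals $\mathcal A_{\mathcal T}$ for all other $s$. This gives (1) and (c). For the constraints, Lemma 1 applied to the state $s\cup s'$ gives (2) and (c′).

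By Definition 2, a rule or constraint $a\leftarrow b$ is consistent exactly when $b\in U(N_a)$. Hence $M$ satisfies (a) and (b), and nothing consistent strictly dominates a member of $M$. So $M$ is optimal.

Let $M'$ be any optimal set of the same kind. Each member of $M$ is dominated by a member of $M'$, which is consistent, so the two are equal. Each member of $M'$ is dominated by a member of the suitable set $M$, so the two are equal by optimality of $M'$. Thus $M'=M$. □

## B Appendix: proofs of Section 3

*Proof of Theorem 1 (Pseudo-idempotent semantics).* Put $D=\mathsf{Ccl}(s,P)$. The right side of (3) is $DS(P)(s)$. By (1) with $T=DS(P)$, the left side is $DS(P_{\mathcal O}(DS(P)))(s)$. Every $D\subseteq\mathcal A_{\mathcal T}$ arises in this way, from $P=\{a\leftarrow\emptyset\mid a\in D\}$. □

*Proof of Theorem 2 (Correctness under the three semantics).* Fix $s$. We first observe that each semantics picks the states of least cost among the target states contained in the pool, for a cost that does not depend on the pool.

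In the synchronous and general semantics, the cost is constant. In the asynchronous semantics, give $s'$ cost $0$ if $|\sigma(s)\setminus s'|=1$, and cost $1$ otherwise. The pool contains $\sigma(s)$ and an atom of every target variable. It therefore contains a state of cost $0$ exactly when it has a regular atom outside $\sigma(s)$. So the states of least cost are those of Definition 5.

Now let $E=\bigcup\mathsf{pick}(s,D)$. At least one state is picked, so $\mathrm{var}(E)=\mathcal T$ and
$$E\ \subseteq\ \Pi(s,E)=E\cup d(s,\emptyset)\ \subseteq\ \Pi(s,D).$$
The new pool lies inside the old one and still contains all its states of least cost. Both pools therefore have the same states of least cost. This is (3), and Theorem 1 applies. □

## C Appendix: proofs of Section 4

*Proof of Lemma 2 (Splitting).* Write $U'=U(N\cup\{s\})=\{b\in U(N)\mid b\not\subseteq s\}$. The members of $K$ lie in $U'$ and are minimal even in $U(N)$. So a body containing a member of $K$ is a minimal member of $U'$ exactly when it belongs to $K$.

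Let $b$ be a body containing no member of $K$. Every member of $G(N)$ contained in $b$ is then contained in $s$. By Lemma 1, for all $c\subseteq b$,
$$c\in U'\iff c\cap s\in U(N)\ \text{ and }\ c\setminus s\neq\emptyset.\tag{4}$$
The parts $c\cap s$ and $c\setminus s$ range independently over the subsets of $b\cap s$ and of $b\setminus s$. Hence $b$ is a minimal member of $U'$ exactly when $b\cap s$ is a minimal member of $U(N)$ and $b\setminus s$ is a minimal nonempty set. □

*Proof of Theorem 3 (GULA correctness).* All loops range over finite sets, so the algorithm terminates. Fix $a\in H$. We show by induction that $B=G(N)$, where $N$ is the set of examples processed so far. Initially $B=\{\emptyset\}=G(\emptyset)$.

Suppose that $s$ is processed next. By Definition 6 and Lemma 2, the bodies produced in step 1, over all $g$, form together with $K$ exactly $G(N\cup\{s\})$. In particular, they are pairwise incomparable. Each such body $b$ is produced only once, from $g=b\cap s$. So step 2 deletes nothing, whether it is run on $Q$ as a whole or one body at a time as in [10, Algorithm 3]. Thus $B$ becomes $G(N\cup\{s\})$.

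At the end $B=G(N_a)$, and Proposition 1 gives the claim. □

## D Appendix: proof of Section 5

*Proof of Theorem 4 (Main theorem).* In the second call to GULA, the negative examples of $\varepsilon^1$ are exactly the members of $N_{\varepsilon^1}$. By Theorem 3 and Proposition 1, the two calls return $P_{\mathcal O}(T)$ and $C_{\mathcal O}(T)$. The output is therefore $P_{\mathcal O}(T)\cup C'_{\mathcal O}(T)$.

If $(s,s')\in T$, then $s'\subseteq\mathsf{Ccl}(s,P_{\mathcal O}(T))$ by (1), and no member of $C'_{\mathcal O}(T)$ matches $(s,s')$ by (2). So this transition is generated.

Now let $(s,s')\notin T$ satisfy $s'\subseteq\mathsf{Ccl}(s,P_{\mathcal O}(T))$. By (2), some $\varepsilon^1\leftarrow c$ in $C_{\mathcal O}(T)$ has $c\subseteq s\cup s'$. Each target atom of $c$ lies in $s'$, so it is the head of a rule of $P_{\mathcal O}(T)$ with body $b\subseteq s$. Both $b$ and $c$ lie in the state $s\cup s'$, so they agree on their common variables. The constraint thus belongs to $C'_{\mathcal O}(T)$, and it excludes $(s,s')$. □
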